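# On a Short Proof of the Byzantine-Resilience of Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation-based Federated Learning (FL), a server fits its model to the averaged predictions of its clients. Roux, Zimmer and Pokutta (2025) proved that an $\alpha$-fraction of byzantine clients costs the server only $\mathcal O(C^2\alpha^2)$ in the squared gradient norm of the honest objective, where $C$ bounds the Jacobian of the model. This holds both at stationary points and along Stochastic Gradient Descent (SGD). We give a self-contained proof of their theorem from one identity for the loss and one deterministic inequality for a single step. Unlike the original argument and the standard analysis of biased SGD, our convergence proof uses neither the mean nor the variance of the corrupted stochastic gradient. It also yields the optimal constant in the error term.

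## 1 Introduction

FL trains a shared model on data that stays with the clients. When clients submit parameters and the server averages them, a single adversarial, or *byzantine*, client can dictate the result. In FedDistill, clients instead submit class probabilities for a public dataset, and the server trains on their average. Roux et al. (2025, Theorem 3) show that this limits the damage: the gradient of the honest objective is small at stationary points of the corrupted objective, and also at the output of SGD run on the corrupted labels.

Most of their proof concerns SGD. It centers the corrupted stochastic gradient at its own mean, as does the general theory of biased SGD (Ajalloeian & Stich, 2020). The attack then enters twice, through the bias and through the variance, and each must be related to its honest counterpart.

We show that this centering can be skipped. The attack is bounded on every individual sample, so we account for it once, before taking any expectation. Our contributions are the following:

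1. We prove both parts of the theorem, for both of its loss functions and with the same iteration bound. The proof needs no softmax derivative, no bias-variance decomposition and no estimate of the corrupted variance.
2. The same proof lowers the error term from $6\alpha^2C^2$ to the optimal $2\alpha^2C^2$, and requires smoothness only of the honest objective.
3. As by-products, we allow the attack to change at every SGD step, and we remove the gradient variance from the iteration bound.

**Outline.** Section 2 discusses earlier proofs and Section 3 fixes notation. Section 4 explains the idea and states the result informally. The formal statement and its entire proof are in Appendix A.1. The rest of the appendix contains the by-products and an example, on which the proof does not depend.

## 2 Related Work

**Byzantine FedDistill.** The only earlier proof of the theorem that we know is that of Roux et al. (2025). They apply the chain rule to each loss to show that its gradient is Lipschitz in the label. For SGD, they bound the bias of the mean corrupted gradient, split its second moment into mean and variance, bound that variance by three further terms, and insert these estimates into the smoothness inequality. The idea of exploiting the linear dependence on the label in this setting is theirs. We read it off from the well-known common form of the two losses (see, e.g., Blondel et al., 2020).

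**SGD with biased gradients.** The shortest route we know from existing results goes through Ajalloeian & Stich (2020, Lemmas 2 and 3), which is also the argument closest to ours. They write the oracle as the true gradient, plus a bias depending only on the iterate, plus centered noise, and complete a square. This tidies the last step of the original proof. However, their noise would contain part of the attack, so the bias bound, the second-moment split and the variance estimate all remain necessary.

We use the same completion of the square, but apply it to each realization of the step, which makes those three steps unnecessary. Telescoping and returning a random iterate follow Ghadimi & Lan (2013). Our variance-free corollary borrows the use of $\|\nabla f\|^2\le 2Lf$ from Lei et al. (2019) and Khaled & Richtárik (2020).

**Training on perturbed labels.** Xu et al. (2020) analyze SGD with a convex combination of two labels, in the context of label smoothing. They tune the mixing weight to the noise, whereas here it is the given fraction $\alpha$. Peng et al. (2024) show that averaging gradients is robust to label poisoning of bounded effect.

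## 3 Preliminaries

Consider one communication round with $c$ classes and a finite public dataset $\mathcal D_{\rm pub}$. We write $\mathbb E_x$ for the uniform average over $\mathcal D_{\rm pub}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The mean honest prediction $\bar Y_{\mathcal H}(x)$ and the mean byzantine prediction $\bar Y_{\mathcal B}(x)$ are arbitrary points of the probability simplex $\Delta_c$. With an $\alpha$-fraction of byzantine clients, the server trains on

$$\bar Y(x)=(1-\alpha)\bar Y_{\mathcal H}(x)+\alpha\bar Y_{\mathcal B}(x).$$

**Model and loss.** The server model is $h(x,w)\in\Delta_c$ with $w\in\mathbb R^d$. The loss is one of the following:

- Mean-squared error, $\mathcal L(h,y)=\frac12\|h-y\|^2$. In this case we set $\Phi=h$.
- Cross-entropy, $\mathcal L(h,y)=-\sum_k y_k\log h_k$, where $h_k=e^{\Phi_k}/\sum_j e^{\Phi_j}$ for logits $\Phi(x,w)\in\mathbb R^c$.

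As in Roux et al. (2025), $\Phi$ is differentiable in $w$, and the constant of the theorem is the norm of its Jacobian $J$:

$$C(w)=\max_{x\in\mathcal D_{\rm pub}}\|J(x,w)\|.$$

This function does not depend on the clients' predictions. The honest and corrupted losses are

$$f_x(w)=\mathcal L(h(x,w),\bar Y_{\mathcal H}(x)),\qquad \tilde f_x(w)=\mathcal L(h(x,w),\bar Y(x)),$$

and the corresponding objectives are $F=\mathbb E_x f_x$ and $\tilde F=\mathbb E_x\tilde f_x$. All four are nonnegative.

**Smoothness and SGD.** A function $f$ is $L$-smooth if its gradient is $L$-Lipschitz. Integrating along a segment then gives

$$f(v)\le f(w)+\langle\nabla f(w),v-w\rangle+\tfrac L2\|v-w\|^2. \tag{1}$$

SGD on $\tilde F$ starts at $w_0$ and sets $w_{t+1}=w_t-\gamma\nabla\tilde f_{x_t}(w_t)$, with independent uniform samples $x_t\in\mathcal D_{\rm pub}$. Its output $\bar w_T$ is drawn uniformly from $w_0,\dots,w_{T-1}$. All expectations are therefore finite sums. We put $\bar C^2=\mathbb E[C(\bar w_T)^2]$, so that $\bar C\le C$ for any constant $C$ bounding $C(w)$ along the iterates.

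## 4 The Byzantine Setting

**The threat vector in a single step.** We split the update direction into three parts, with all gradients evaluated at $w_t$:

$$\nabla\tilde f_{x_t}=\underbrace{\nabla F}_{g_t}+\underbrace{\nabla\tilde f_{x_t}-\nabla f_{x_t}}_{b_t}+\underbrace{\nabla f_{x_t}-\nabla F}_{n_t}. \tag{2}$$

Here $g_t$ is the honest gradient, $b_t$ is the entire effect of the attack on this step, and $n_t$ is the sampling noise on the honest labels.

**Why no centering is needed.** The terms $b_t$ and $n_t$ depend on the same sample, so (2) is not a decomposition into a bias and uncorrelated noise. But in (1) they meet only in the quadratic term, where losing a factor of two is harmless. After separating them there, the only cancellation we need is $\mathbb E\langle g_t,n_t\rangle=0$, and no attack can affect it.

**Theorem 1 (Informal; Roux et al., 2025).** *The honest objective has squared gradient norm at most $2\alpha^2C^2$ at every stationary point of $\tilde F$. After $\mathcal O(\varepsilon^{-2})$ steps of SGD on $\tilde F$, its expected squared gradient norm is at most $\varepsilon+2\alpha^2C^2$.*

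## 5 Discussion

The resilience of FedDistill follows from a bound on the attack for each sample and from the unbiasedness of honest sampling. The distribution of the corrupted gradient plays no role. The cost of ignoring it is the restriction $\gamma\le 1/(2L)$, where the centered analysis permits $1/L$. This does not affect the order of the iteration bound, and our range contains the step size $2/(3L\sqrt T)$ of Roux et al. for all $T\ge2$.

Like the original theorem, the result concerns gradient norms within one communication round. It does not bound the distance between minimizers or the loss in test accuracy.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel-Young losses. *Journal of Machine Learning Research*, 21, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.
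- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
- Y. Lei, T. Hu, G. Li and K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. arXiv:1902.00908, 2019.
- J. Peng, W. Li, S. Vlaski and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.
- C. Roux, M. Zimmer and S. Pokutta. On the byzantine-resilience of distillation-based federated learning. *ICLR*, 2025. arXiv:2402.12265.
- Y. Xu, Y. Xu, Q. Qian, H. Li and R. Jin. Towards understanding label smoothing. arXiv:2006.11653, 2020.

## A Theoretical results

### A.1 Bounding the Byzantine Error

Lemma 2 bounds the attack on one sample. Theorem 3 follows by averaging this bound over the dataset and by using it in each SGD step.

**Lemma 2.** *For all $x$ and $w$,*

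$$\|\nabla\tilde f_x(w)-\nabla f_x(w)\|\le\alpha C(w)\|\bar Y_{\mathcal H}(x)-\bar Y_{\mathcal B}(x)\|\le\sqrt2\,\alpha C(w).$$

*Proof.* For $y\in\Delta_c$, the two losses equal

$$\tfrac12\|\Phi\|^2+\tfrac12\|y\|^2-\langle y,\Phi\rangle\qquad\text{and}\qquad\log\textstyle\sum_k e^{\Phi_k}-\langle y,\Phi\rangle .$$

In both cases, $\tilde f_x-f_x$ is therefore $\alpha\langle\bar Y_{\mathcal H}(x)-\bar Y_{\mathcal B}(x),\Phi\rangle$ plus a term independent of $w$. Its gradient is $\alpha J^{\top}(\bar Y_{\mathcal H}(x)-\bar Y_{\mathcal B}(x))$, which gives the first inequality. The second holds because $\|p-q\|^2\le\|p\|^2+\|q\|^2\le2$ for $p,q\in\Delta_c$. ∎

**Theorem 3.** *The following hold for either loss.*

*(a) For every $w$,*

$$\|\nabla F(w)-\nabla\tilde F(w)\|\le\alpha C(w)\,\mathbb E_x\|\bar Y_{\mathcal H}(x)-\bar Y_{\mathcal B}(x)\|\le\sqrt2\,\alpha C(w).$$

*In particular, these are bounds on $\|\nabla F(w)\|$ whenever $w$ is a stationary point of $\tilde F$.*

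*(b) Suppose that $F$ is $L$-smooth and that $\mathbb E_x\|\nabla f_x(w)-\nabla F(w)\|^2\le\sigma^2$ at the iterates. Then SGD on $\tilde F$ with $0<\gamma\le1/(2L)$ satisfies*

$$\mathbb E\|\nabla F(\bar w_T)\|^2\le\frac{2F(w_0)}{\gamma T}+2L\gamma\sigma^2+2\alpha^2\bar C^2. \tag{3}$$

*For $\gamma=1/(2L\sqrt T)$, the right-hand side is at most $\varepsilon+2\alpha^2\bar C^2$ as soon as*

$$T\ge\frac{(4LF(w_0)+\sigma^2)^2}{\varepsilon^2}=\mathcal O\!\left(\frac{L^2F(w_0)^2+\sigma^4}{\varepsilon^2}\right).$$

*Proof.* For (a), average Lemma 2 over $x$ and use the triangle inequality.

For (b), apply (1) to the step $-\gamma(g_t+b_t+n_t)$ from (2). Since $\|g_t+b_t+n_t\|^2\le2\|g_t+b_t\|^2+2\|n_t\|^2$ and $2L\gamma\le1$, every realization satisfies

$$
\begin{aligned}
\tfrac2\gamma\big(F(w_{t+1})-F(w_t)\big)
&\le-2\langle g_t,\,g_t+b_t+n_t\rangle+\|g_t+b_t\|^2+2L\gamma\|n_t\|^2\\
&=\|b_t\|^2-\|g_t\|^2-2\langle g_t,n_t\rangle+2L\gamma\|n_t\|^2 .
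\end{aligned}\tag{4}
$$

Given $w_t$, the noise $n_t$ has mean zero and second moment at most $\sigma^2$. Moreover, $\|b_t\|^2\le2\alpha^2C(w_t)^2$ by Lemma 2. Taking expectations gives

$$\mathbb E\|g_t\|^2\le\tfrac2\gamma\,\mathbb E\big[F(w_t)-F(w_{t+1})\big]+2L\gamma\sigma^2+2\alpha^2\,\mathbb E[C(w_t)^2].$$

Averaging over $t=0,\dots,T-1$ and using $F(w_T)\ge0$ proves (3). For $\gamma=1/(2L\sqrt T)$, the first two terms of (3) sum to $(4LF(w_0)+\sigma^2)/\sqrt T$. ∎

**Remark 4 (Relation to the original statement).** Theorem 3 contains Theorem 3 of Roux et al. (2025). They assume that every sample loss is $L$-smooth, which implies that $F$ is. As in their proof, $\sigma^2$ is the variance for the honest labels, and the guarantee is in expectation at a random iterate. Their SGD analysis uses a single constant $C$ at all iterates, and any such constant is at least $\bar C$.

Their informal version is covered too. By (a), any random point $w$ with $\mathbb E\|\nabla\tilde F(w)\|^2\le\varepsilon$ satisfies $\mathbb E\|\nabla F(w)\|^2\le2\varepsilon+4\alpha^2\mathbb E[C(w)^2]$.

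### A.2 Further consequences

**Remark 5 (Adaptive attacks).** The proof of (b) uses nothing about $b_t$ except the bound on its norm. It therefore holds unchanged if the byzantine clients choose a new prediction in $\Delta_c$ at each step, as any function of $x_0,\dots,x_t$. They may thus see both the current iterate and the sample just drawn.

Under the original smoothness assumption, (4) also shows that the term $\sigma^4$ in the iteration bound is unnecessary.

**Corollary 6.** *If every $f_x$ is $L$-smooth and $\gamma=1/(2L\sqrt T)$, then, with no assumption on the variance,*

$$\mathbb E\|\nabla F(\bar w_T)\|^2\le\frac{8LF(w_0)}{\sqrt T}+4\alpha^2\bar C^2 .$$

*Proof.* Apply (1) to $f_x\ge0$ with $v=w-\nabla f_x(w)/L$ to get $\|\nabla f_x(w)\|^2\le2Lf_x(w)$. A variance is at most the corresponding second moment, so $\mathbb E\|n_t\|^2\le2L\,\mathbb EF(w_t)$. With $\rho=1+2L^2\gamma^2=1+\frac1{2T}$, taking expectations in (4) gives

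$$\mathbb EF(w_{t+1})\le\rho\,\mathbb EF(w_t)+\tfrac\gamma2\big(\mathbb E\|b_t\|^2-\mathbb E\|g_t\|^2\big).$$

Since $1\le\rho^k\le\sqrt e<2$ for $0\le k\le T$, unrolling this recursion yields

$$0\le\mathbb EF(w_T)\le2F(w_0)+\gamma\sum_{t<T}\mathbb E\|b_t\|^2-\frac\gamma2\sum_{t<T}\mathbb E\|g_t\|^2 .$$

Divide by $\gamma T/2$ and apply Lemma 2. ∎

### A.3 A tight example

Take one sample, two classes, the cross-entropy loss and $\Phi(w)=(w^2/2,-w^2/2)$ for $w\in\mathbb R$, so that $C(w)=\sqrt2\,|w|$. Let $\bar Y_{\mathcal H}=(1,0)$, $\bar Y_{\mathcal B}=(0,1)$ and $0<\alpha<1/2$. Then $F(w)=\log(1+e^{-w^2})$. The loss with label $y$ is $F(w)+y_2w^2$, so $\tilde F(w)=F(w)+\alpha w^2$.

With $s=1/(1+e^{w^2})$, we have

$$F'(w)=-2ws,\qquad F''(w)=4w^2s(1-s)-2s.$$

Since $F''$ is bounded, the losses for all labels are $L$-smooth for a common $L$. There is only one sample, so $\sigma=0$.

At $\tilde w=\sqrt{\log((1-\alpha)/\alpha)}$ we have $s=\alpha$, and hence

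$$\tilde F'(\tilde w)=0,\qquad |F'(\tilde w)|=2\alpha\tilde w=\sqrt2\,\alpha C(\tilde w).$$

Thus Theorem 3(a) holds with equality. SGD started at $\tilde w$ never moves, so $\mathbb E|F'(\bar w_T)|^2=2\alpha^2\bar C^2$ for every $T$. The coefficient of the last term in (3) therefore cannot be lowered.

Finally, $|F'(\tilde w)|/\alpha\to\infty$ as $\alpha\to0$, while the model, the data and $L$ stay fixed. The dependence of $C$ on $w$, which is also present in the original statement, cannot be removed from either part of the theorem.
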